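\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intt}{int}
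\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Random convex functions, relative entropy and the typical nature of optimal transport potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what most convex functions look like when ``most'' refers to volume instead of Baire category. Sample $N$ points from an arbitrary absolutely continuous probability measure $\mu$ on $\R^n$. Choose uniformly at random among the vectors of values taken at these points by convex functions with subgradients in a convex body $K$. We prove that the chosen function converges, in the Attouch--Wets metric, to the potential of the optimal transport map from $\mu$ to the uniform measure on $K$. Its subgradients obey Sanov's large deviation principle, with the relative entropy divided by the dimension. We also obtain volume asymptotics, and a limit shape when the subgradients are unconstrained.
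\end{abstract}

\section{Introduction}\label{sec:intro}

What does a typical convex function look like? The usual answer comes from Baire category. Planiden and Wang \cite{PW} metrize the proper lower semicontinuous (lsc) convex functions through their Moreau envelopes. They show that a generic function has a strong minimizer, while the strongly convex functions are meagre. Category is needed because this space has no Lebesgue measure, but it says nothing about proportions. On the other hand, a convex function that is stored in a computer or fitted to data is a finite vector of values, and such vectors do have a Lebesgue measure. This paper determines what nearly all of them look like.

Let $X_1,X_2,\dots$ be independent points of $\R^n$ with an absolutely continuous law $\mu$. Let $K$ be a convex body and $\lambda_K$ the uniform probability measure on it. A vector $y\in\R^N$ lists the values at $X_1,\dots,X_N$ of a convex function with subgradients in $K$ exactly when there are $p_1,\dots,p_N\in K$ with
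\begin{equation}\label{e:slopes}
y_j\ge y_i+\langle p_i,X_j-X_i\rangle\qquad\text{for all }i,j.
\end{equation}
With the normalization $y_1=0$, these vectors form a convex body $P_N\subseteq\R^{N-1}$. Freeze the sample and choose $y$ uniformly from $P_N$. Our main result, Theorem~\ref{t:main}, states that however the $p_i$ are selected,
$$\frac1N\sum_{i=1}^N\|p_i-T(X_i)\|^2\to0,$$
where $T$ is Brenier's optimal transport map from $\mu$ to $\lambda_K$. Moreover, the empirical measure of the $p_i$ satisfies a large deviation principle. Informally,
\begin{equation}\label{e:informal}
\PP\Big(\frac1N\sum_{i=1}^N\delta_{p_i}\approx\nu\Big)\approx\exp\Big(-\frac Nn\,H(\nu\,|\,\lambda_K)\Big),
\end{equation}
where $H$ is relative entropy. No moment, support or regularity condition is placed on $\mu$. Thus optimal transport emerges from convexity alone, although no transport cost appears in the model.

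For $n=1$ the slopes between consecutive sample points are the order statistics of independent uniform variables, and the two statements reduce to the theorems of Glivenko--Cantelli and Sanov. For $n\ge2$ this parametrization is unavailable. The theorem says that the $p_i$ nevertheless behave as multivariate order statistics. Their limit $T$ is the map proposed in \cite{CGHH} as a multivariate rank function. The factor $1/n$ can be checked in one case: if $0\in K$, then slopes can be found in $tK$ with probability $t^{N-1}$, and $H(\lambda_{tK}|\lambda_K)=n\log(1/t)$.

We also find the volume of $P_N$ up to a factor $e^{o(N)}$ for bounded, compactly supported densities (Corollary~\ref{c:volume}). We identify the limit of Bayesian convex regression with a flat prior (Corollary~\ref{c:bayes}), and the limit shape in the cone of all convex functions (Theorem~\ref{t:cone}).

The proofs rest on a local formula. Near a convex function $f$, a sample point at which $\mu$ has density $\rho$ contributes on average a factor
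$$e^{c_n}(\det D^2f)^{1/n}(N\rho)^{-2/n}$$
to the volume, where $c_n$ is a dimensional constant. Only the determinant appears, because both convexity and uniform sampling are affinely invariant. For a general $\mu$ these contributions need not be integrable. A section--projection inequality lets us cancel the uncontrolled part without estimating it.

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:volume} proves the local formula. The main results are in Section~\ref{sec:main}, together with an example showing that equidistribution of the points cannot replace randomness. Section~\ref{sec:conc} lists what remains open.

We finish with the relation to earlier work. The closest model we know is that of Narayanan \cite{Nar} and Narayanan and Sheffield \cite{NS}, who use Lebesgue measure on discrete concave functions on the triangular lattice. There concavity refers to one fixed planar triangulation, and the large deviation rate involves an implicitly defined surface tension. Bronshtein's entropy bound, which we need as well, is already used in \cite{Nar}. Limit shapes for planar random points conditioned to be in convex position are due to B\'ar\'any \cite{Bar99}; see also \cite{BS}. For convex position in higher dimensions see \cite{Bar01}, and \cite{Ell} with its references. In those problems the conditioning changes the distribution of the points, and the relevant functional is affine surface area. Here the points are frozen, and the functional is relative entropy. Other random convex functions are constructed in \cite{BW,Sturm}, and Berman \cite{Ber} derives optimal transport from Gibbs measures built out of permanents. Our passage from a local free energy to a variational principle follows the general scheme of \cite{CKP}. To our knowledge, the limit shape and \eqref{e:informal} are new for every $n\ge2$.

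\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $q=\frac12\|\cdot\|^2$ and $Q=[-\frac12,\frac12]^n$. The open ball is $B_r(x)$, Lebesgue measure is $|\cdot|$, and cardinality is $\#$. A convex body is a compact convex set with nonempty interior. The letter $\eta$ always denotes a small positive number, and $\omega(\eta):=\eta\log(1/\eta)$.

For an open convex set $O$, let $\Conv(O)$ be the space of finite convex functions on $O$, with locally uniform convergence. On $\Conv(\R^n)$ this is the topology of the Attouch--Wets metric of \cite{PW},
$$d(f,g):=\sum_{i=1}^\infty\frac1{2^i}\frac{\|e_1f-e_1g\|_i}{1+\|e_1f-e_1g\|_i};$$
see \cite[Theorems 7.17 and 7.37]{RW}. Here $e_1f$ is the Moreau envelope and $\|\cdot\|_i$ is the supremum norm on $B_i(0)$.

Throughout, $\mu$ is a probability measure with density $\rho$, the points $X_i$ are independent with law $\mu$, and $\cX_N:=\{X_1,\dots,X_N\}$. For a finite set $X$ and a family $\cA$ of functions, put
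$$\vol_X(\cA):=\big|\{f|_X:f\in\cA\}\big|,\qquad Z_N(X,\cA):=N^{2\#X/n}\vol_X(\cA).$$
The volume is taken in $\R^X$, and equals $1$ when $X$ is empty. Our families are convex or $\sigma$-compact, so the sets being measured are measurable. A set lies in the product of its projections, so for disjoint $X,Y$,
\begin{equation}\label{e:sub}
Z_N(X\cup Y,\cA)\le Z_N(X,\cA)\,Z_N(Y,\cA).
\end{equation}

\subsection{Convex analysis}

\begin{fact}[Alexandrov]\emph{\cite[Chapter 6]{EG}}\label{f:alex}
Every $f\in\Conv(O)$ has a second-order Taylor expansion at almost every point. Its Hessian $D^2f$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite Radon measure. In particular $D^2f$ is locally integrable, and the Hessians of the mollifications of $f$ converge to it almost everywhere.
\end{fact}

\begin{fact}[Bronshtein]\emph{(\cite{Bro}, \cite[Lemma 2.4]{GW})}\label{f:bron}
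Let $\cA$ be a uniformly bounded, uniformly Lipschitz family of convex functions on a convex body $D\subseteq\R^n$. There is $C$ such that, for $0<\eps\le1$, the family is covered by at most $\exp(C\eps^{-n/2})$ balls of radius $\eps$ in the supremum norm on $D$.
\end{fact}

Fix a convex body $K$ and set
$$\cF_K:=\{f\in\Conv(\R^n):\dom f^*\subseteq K\},\qquad\cF:=\{f\in\cF_K:f(0)=0\}.$$
Thus $\cF_K$ consists of the finite convex functions whose subgradients all lie in $K$. Both sets are convex, and $\cF$ is compact. A convex function that differs from a member of $\cF_K$ by a bounded amount is again in $\cF_K$. If $p\in\intt K$ and $b>0$ is small, then
\begin{equation}\label{e:w}
w(x):=\langle p,x\rangle+b\big(\sqrt{1+\|x\|^2}-1\big)
\end{equation}
is a smooth member of $\cF$ with positive definite Hessian.

\subsection{Optimal transport and relative entropy}

Let $\mathcal P(K)$ be the compact space of probability measures on $K$, with weak convergence. The relative entropy $H(\nu|\lambda_K)$ is $\int\log(d\nu/d\lambda_K)\,d\nu$ if $\nu\ll\lambda_K$, and $\infty$ otherwise. It is lsc and nonnegative, and it vanishes only at $\lambda_K$. For $f\in\cF_K$, let $\nu_f$ be the image of $\mu$ under $\nabla f$. The map $f\mapsto\nu_f$ is continuous, because convergence of convex functions implies convergence of their gradients almost everywhere.

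\begin{fact}[Brenier, McCann]\emph{(\cite{Bre,Mc95}, \cite[Section 4]{Mc97})}\label{f:ot}
\begin{itemize}
\item[a)] Every $\nu\in\mathcal P(K)$ equals $\nu_f$ for some $f\in\cF$. The map $\nabla f$ is unique $\mu$-a.e., and is called the optimal transport map from $\mu$ to $\nu$.
\item[b)] Let $f\in\cF_K$. Then $\int\det D^2f\,dx\le|K|$. The measure $\nu_f$ is absolutely continuous if and only if $\det D^2f>0$ $\mu$-a.e. In that case its density at $\nabla f(x)$ is $\rho(x)/\det D^2f(x)$ for $\mu$-a.e.\ $x$.
\end{itemize}
\end{fact}

In a), a potential $\varphi$ from \cite{Mc95} is brought into $\cF_K$ by passing to $(\varphi^*+\iota_K)^*$, where $\iota_K$ is the indicator function. Using b), define
\begin{equation}\label{e:rate}
I(f):=\frac1nH(\nu_f|\lambda_K)=\frac1n\int\log\frac{|K|\rho}{\det D^2f}\,d\mu .
\end{equation}
The negative part of the integrand is integrable, by b) and the inequality $\log u\ge1-1/u$.

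\begin{lem}\label{l:rate}
The function $I$ is convex and lsc. It vanishes at exactly one $f_0\in\cF$, and $\det D^2f_0=|K|\rho$ $\mu$-a.e.
\end{lem}
\begin{proof}
The first expression in \eqref{e:rate} gives lower semicontinuity, and the second gives convexity. Fact~\ref{f:ot} gives the existence of $f_0$ and the equation. Suppose that $I(f)=0$. Then $\nabla f=\nabla f_0$ $\mu$-a.e., and $f^*$ is finite on $\intt K$. Also $\nabla f^*(\nabla f(x))=x$ for $\mu$-a.e.\ $x$. Hence $\nabla f^*=\nabla f_0^*$ a.e.\ on $K$. The two conjugates therefore differ by a constant on $\intt K$. They are lsc, convex and infinite outside $K$, so they differ by that constant everywhere, and $f=f_0$.
\end{proof}

\begin{df}\label{d:model}
A function $f\in\cF$ \emph{interpolates} $y\in\{0\}\times\R^{N-1}$ if $y_i=f(X_i)-f(X_1)$ for all $i\le N$. The set of vectors having an interpolant is $P_N$. Points $p_i\in K$ satisfying \eqref{e:slopes} are \emph{slopes} for $y$. For $\cA\subseteq\cF$, let $\Pi_N(\cA)$ be the probability, given the sample, that a uniform element of $P_N$ has an interpolant in $\cA$.
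\end{df}

The set $P_N$ is compact and convex. Small smooth perturbations of $w$ show that it has interior points in $\R^{N-1}$.

\section{The volume of a set of convex functions}\label{sec:volume}

\subsection{Removing and inserting sample points}

We first show that a small proportion of the sample has a small effect on $\frac1N\log Z_N$.

\begin{lem}\label{l:remove}
Let $\cA$ and $D$ be as in Fact~\ref{f:bron}. There is $C$ such that every $X\subseteq D$ with $m\ge1$ points satisfies $\log Z_m(X,\cA)\le Cm$. If $m\le\eta N$, then $\log Z_N(X,\cA)\le C\omega(\eta)N$.
\end{lem}
\begin{proof}
Fact~\ref{f:bron} with $\eps=m^{-2/n}$ gives $\vol_X(\cA)\le e^{Cm}(2m^{-2/n})^m$. For the second claim, use $Z_N=(N/m)^{2m/n}Z_m$.
\end{proof}

The next lemma is a form of the section--projection inequality of Rogers and Shephard \cite{RS}.

\begin{lem}\label{l:rs}
Let $C,D\subseteq\R^k\times\R^l$ be convex and let $0<t<1$. Let $C'$ be the projection of $C$ onto $\R^k$, and let $D'=\{v:(z,v)\in D\}$ for some $z\in\R^k$. Then
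$$|(1-t)C+tD|\ge(1-t)^kt^l\,|C'|\,|D'|.$$
\end{lem}
\begin{proof}
The section of $(1-t)C+tD$ over each point of $(1-t)C'+tz$ contains a translate of $tD'$. Apply Fubini's theorem.
\end{proof}

\begin{df}
A compact set $E$ is \emph{regular} if there is $k$ such that $\mu(B_r(x))\le kr^n$ for all $x\in E$ and $r>0$.
\end{df}

The density $\rho$ is essentially bounded on a regular set. The sets
\begin{equation}\label{e:Ek}
E^{(k)}:=\{x:\|x\|\le k,\ \mu(B_r(x))\le kr^n\text{ for all }r>0\}
\end{equation}
are regular and increasing. By Lebesgue's differentiation theorem, $\mu(E^{(k)})\to1$.

Given $E$, a function $f\in\Conv(\R^n)$ and $\eps>0$, define the convex family
$$\cT_N(f,\eps):=\{g\in\Conv(\R^n):\ \sup|g-f|\le\eps,\ \ g=f\text{ on }\cX_N\setminus E\}.$$
For $x\in\cX_N$, let $r_x$ be the smaller of $N^{-1/n}$ and the distance from $x$ to $\cX_N\setminus\{x\}$.

\begin{lem}\label{l:insert}
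Let $E$ be regular and let $f\in C^2(\R^n)$ have positive definite Hessian. There are $c,C>0$, depending only on $f,E,\mu$, with the following properties.
\begin{itemize}
\item[a)] If $cN^{-2/n}\le\eps$, then the restrictions of $\cT_N(f,\eps)$ to $\cX_N\cap E$ contain a coordinate box with sides $cr_x^2$, $x\in\cX_N\cap E$.
\item[b)] Fix $\eta$. Almost surely, the following holds for all large $N$. If the restrictions of a convex family $\cA$ contain such a box, and $Y\subseteq\cX_N\cap E$ omits at most $\eta N$ points of $\cX_N\cap E$, then
$$\log Z_N(\cX_N\cap E,\cA)\ge\log Z_N(Y,\cA)-C\omega(\eta)N.$$
\end{itemize}
\end{lem}
\begin{proof}
a) Take a smooth $\psi:\R^n\to[0,1]$, supported in $B_{1/2}(0)$, with $\psi(0)=1$. Consider
$$f+\sum_{x\in\cX_N\cap E}u_x\,\psi\Big(\frac{\cdot-x}{r_x}\Big),\qquad0\le u_x\le cr_x^2.$$
The summands have disjoint supports, and each vanishes at every other sample point. Their Hessians have norm at most $c\sup\|D^2\psi\|$. For small $c$, all these functions are convex.

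b) Apply Lemma~\ref{l:rs} with $t=\eta$, taking both sets to be the set of restrictions of $\cA$ and using a section through the box. This gives
$$\log Z_N(\cX_N\cap E,\cA)\ge\log Z_N(Y,\cA)+N\log(1-\eta)+\sum_{x\text{ omitted}}\log\big(c\eta N^{2/n}r_x^2\big).$$
It remains to bound the sum of $\log(1/(Nr_x^n))$ over the omitted points by $O(\omega(\eta))N$.

Let $s_i$ be the minimum of $N^{-1/n}$ and of the distances $\|X_i-X_j\|$, over those $j<i$ for which $X_i$ or $X_j$ lies in $E$. Put $\xi_i:=\log(1/(Ns_i^n))\ge0$. If $x\in E$ and $r_x<N^{-1/n}$, let $i$ be the larger of the indices of $x$ and its nearest neighbour. Then $s_i\le r_x$. Two points with a common nearest neighbour subtend an angle of at least $\pi/3$ at it. So each $i$ arises from boundedly many $x$, and it suffices to bound $\sum_{i\in\Lambda}\xi_i$ for all index sets with $\#\Lambda\le\eta N$.

We have $\mu(B_r(z))\le kr^n$ for $z\in E$, and $\mu(E\cap B_r(z))\le k(2r)^n$ for every $z$. Hence
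$$\PP(\xi_i>u\mid X_1,\dots,X_{i-1})\le2^nke^{-u}\qquad(u\ge0).$$
It follows that $\EE\exp(\frac12\sum_{i\in\Lambda}\xi_i)\le C_1^{\#\Lambda}$ for a constant $C_1\ge1$. There are at most $(e/\eta)^{\eta N}$ sets $\Lambda$. By Markov's inequality, the probability that one of the sums exceeds $2\eta N\log(C_1e^2/\eta)$ is at most $e^{-\eta N}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{The quadratic function on the unit cube}

For $0<\delta\le1$, let $\cQ_\delta$ be the family of convex functions $g:2Q\to\R$ with $|g-q|\le\delta$. Let $U_1,U_2,\dots$ be independent and uniform on $Q$. Define
$$L_m:=\log Z_m(\{U_1,\dots,U_m\},\cQ_\delta),\qquad c(\delta):=\limsup_{m\to\infty}\frac{\EE L_m}m,\qquad c_n:=\lim_{\delta\downarrow0}c(\delta).$$
The last limit exists because $c(\delta)$ is nondecreasing in $\delta$.

\begin{lem}\label{l:cube}
There is $C$, depending only on $n$, such that $L_m\le Cm$ and $|c(\delta)|\le C$. Almost surely, $\limsup_mL_m/m=c(\delta)$.
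\end{lem}
\begin{proof}
The family $\cQ_1$ is uniformly bounded and uniformly Lipschitz on $Q$, so $L_m\le Cm$ by Lemma~\ref{l:remove}. Apply Lemma~\ref{l:insert}\,a) to the uniform measure on $Q$, with $E=Q$, $f=q$ and $\eps=\delta$. For large $m$, the restrictions of $\cQ_\delta$ contain a box with sides $cr_{U_i}^2$, where $c$ depends only on $n$. Since $\PP(mr_{U_i}^n<e^{-u})\le|B_1(0)|e^{-u}$, this gives $\EE L_m\ge-Cm$.

Let $v$ be the volume of the restrictions to all $m$ points, and let $v_i$ be the volume with $U_i$ deleted. Lemma~\ref{l:rs} with $t=1/m$, and \eqref{e:sub}, give
$$\frac{cr_{U_i}^2}{em}\le\frac v{v_i}\le2\delta.$$
So $L_m$ differs from a variable that does not depend on $U_i$ by $O(\log m)$ in the $L^4$ norm. Consequently the increments of its Doob martingale have $L^4$ norm $O(\log m)$. Burkholder's inequality yields $\EE(L_m-\EE L_m)^4=O(m^2\log^4m)$. By Markov's inequality and Borel--Cantelli, $(L_m-\EE L_m)/m\to0$ almost surely.
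\end{proof}

We transplant the cube as follows. A \emph{cell} is a set $R=x+sA^{-1/2}Q$, where $s>0$ and $A$ is positive definite. Given a function $f$ differentiable at $x$, the \emph{normalization} of a function $g$ on $R$ is
$$g_R(z):=s^{-2}\big(g(x+sA^{-1/2}z)-f(x)-\langle\nabla f(x),sA^{-1/2}z\rangle\big),\qquad z\in2Q.$$
Suppose that $Y\subseteq R$ corresponds to $Y'\subseteq Q$, and that $\cA_R:=\{g_R:g\in\cA\}$. Function values are scaled by $s^2$, so
\begin{equation}\label{e:scale}
\log Z_N(Y,\cA)=\log Z_m(Y',\cA_R)+\frac{2\,\#Y}n\log\frac{Ns^n}m .
\end{equation}

\subsection{The local volume formula}

For a regular set $E\subseteq O$ and $f\in\Conv(O)$, put
$$G:=\log\frac{\det D^2f}{\rho^2},\qquad S_E(f):=\int_E\Big(c_n+\frac Gn\Big)\,d\mu .$$
Since $\rho$ is essentially bounded on $E$ and $D^2f$ is locally integrable, $S_E(f)\in[-\infty,\infty)$.

\begin{prop}\label{p:upper}
Let $E\subseteq O$ be regular, $f\in\Conv(O)$ and $a>S_E(f)$. There is a convex neighbourhood $\cU$ of $f$ such that, almost surely,
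$$\limsup_{N\to\infty}\frac1N\log Z_N(\cX_N\cap E,\cU)\le a.$$
\end{prop}
\begin{proof}
Adding $tq$ to every member of a family does not change its volume. Also $S_E(f+tq)\downarrow S_E(f)$ as $t\downarrow0$. We may therefore assume that $f$ is strongly convex, so that $G$ is $\mu$-integrable on $E$. Fix $\delta$ and $\eta$. The implied constants below depend on neither.

\emph{Step 1: choice of cells.} For $\mu$-a.e.\ $x\in E$, the cell $R=x+sD^2f(x)^{-1/2}Q$ has the following properties when $s$ is small:
\begin{itemize}
\item[i)] $f_R$ is defined on $2Q$ and satisfies $|f_R-q|\le\delta/2$ there;
\item[ii)] $\mu(\,\cdot\,|R\cap E)$ is within $\eta$ of the uniform law on $R$, in total variation;
\item[iii)] $\int_{R\cap E}|G-G_R|\,d\mu\le\eta\,\mu(R\cap E)$, where $G_R:=2\log(s^n/\mu(R\cap E))$.
\end{itemize}
Property i) is Fact~\ref{f:alex}. The others hold at Lebesgue points of $\rho1_E$ and $G\rho1_E$ with $\rho(x)>0$. Indeed $s^n=|R|\sqrt{\det D^2f(x)}$, so $G_R\to G(x)$ at such points.

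By Vitali's covering theorem for regular families \cite[Chapter IV, \S3]{Saks}, finitely many disjoint cells of this kind cover $E$ except for a set $E'$ with $\int_{E'}(1+|G|)\,d\mu\le\eta$. Let $\cU$ consist of those $g$ for which $|g_R-f_R|<\delta/2$ on $2Q$ for each chosen cell, and $|g-f|<1$ on a fixed compact convex neighbourhood of $E$ in $O$. Then $\cU_R\subseteq\cQ_\delta$. Moreover, Lemma~\ref{l:remove} applies to $\cU$ on a convex body containing $E$.

\emph{Step 2: one cell.} The successive sample points in $R\cap E$, mapped to $Q$, form an independent, identically distributed sequence. By ii), we can couple it with a uniform sequence $(U_i)$ so that the pairs are independent and each disagrees with probability at most $\eta$. Let $m:=\#(\cX_N\cap R\cap E)$, and let $Y_R$ consist of those among these $m$ points at which the sequences agree. Almost surely $m/N\to\mu(R\cap E)$, and $\#Y_R\ge(1-2\eta)m$ for large $N$. Lemma~\ref{l:insert}\,b), applied on the unit cube, gives
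$$\log Z_m(Y_R',\cQ_\delta)\le L_m+O(\omega(\eta))m.$$
Together with \eqref{e:scale} and Lemma~\ref{l:cube}, this yields
$$\limsup_N\frac1N\log Z_N(Y_R,\cU)\le\mu(R\cap E)\Big(c(\delta)+\frac{G_R}n+2\eta|G_R|+O(\omega(\eta))\Big).$$

\emph{Step 3: summation.} For large $N$, at most $4\eta N$ points of $\cX_N\cap E$ lie in no $Y_R$. Use Lemma~\ref{l:remove} for these points, and combine the estimates by \eqref{e:sub} and iii). We obtain
$$\limsup_N\frac1N\log Z_N(\cX_N\cap E,\cU)\le S_E(f)+c(\delta)-c_n+O(\omega(\eta)).$$
This is less than $a$ when $\delta$ and $\eta$ are small.
\end{proof}

The matching lower bound uses cells that hold a bounded number of points. It will be essential that the values at the sample points outside $E$ stay fixed.

\begin{prop}\label{p:lower}
Let $E$ be regular, let $f\in C^2(\R^n)$ have positive definite Hessian, and let $\eps>0$. Almost surely,
$$\liminf_{N\to\infty}\frac1N\log Z_N\big(\cX_N\cap E,\cT_N(f,\eps)\big)\ge S_E(f).$$
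\end{prop}
\begin{proof}
\emph{Step 1: parameters.} Fix $\eta$. Take a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $Q$ and is supported in the interior of $(1+\eta)Q$. Choose $\delta\le\eta$ with $4\delta\sup\|D^2\chi\|\le\frac12$. Since $c(\delta)\ge c_n$, we can fix $m\ge2\eta^{-3}$ with $\EE L_m\ge m(c_n-\eta)$. Next fix $M$ with $\PP(L_m\ge-M)\ge1-\eta$. Conditioning on this event cannot lower the mean, so
\begin{equation}\label{e:trunc}
\EE\big[(L_m-m(c_n-\eta))1_{\{L_m\ge-M\}}\big]\ge0.
\end{equation}

Choose finitely many disjoint compact sets $E_j\subseteq E$ of positive measure, numbers $\rho_j>0$ and positive definite matrices $A_j$ such that, on $E_j$,
$$\rho_j\le\rho\le(1+\eta)\rho_j,\qquad\big\|A_j^{-1/2}D^2f\,A_j^{-1/2}-\Id\big\|<\delta/n.$$
By inner regularity, we can arrange that the $\mu$-integral of $1+|G|$ over $E\setminus\bigcup E_j$ is at most $\eta$. All these choices are independent of $N$.

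\emph{Step 2: tiles.} Define $s_j$ by
$$s_j^n=\frac{(1+\eta)m\sqrt{\det A_j}}{N\rho_j}.$$
Tile $\R^n$ by translates of $(1+\eta)s_jA_j^{-1/2}Q$. Those meeting $E_j$ are the tiles of type $j$; let $k_j$ be their number. Each contains a concentric cell $R$, a translate of $s_jA_j^{-1/2}Q$, with $N\rho_j|R|=(1+\eta)m$. For large $N$, tiles of different types are disjoint, and every cell satisfies
\begin{equation}\label{e:near}
|f_R-q|\le\delta,\qquad D^2f_R\succeq\tfrac12\Id\qquad\text{on }2Q.
\end{equation}

The tiles of type $j$ lie in shrinking neighbourhoods of the compact set $E_j$. So the integral of $1+\rho$ over their part outside $E_j$ tends to zero. In particular, for large $N$,
\begin{equation}\label{e:count}
mk_j=(1+O(\eta))\,\mu(E_j)N.
\end{equation}
The averages of $\rho$ over the tiling also converge to $\rho$ in $L^1$. Markov's inequality now shows that all but $o(N)$ tiles of type $j$ have the following two properties, uniformly:
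\begin{itemize}
\item the part of the tile outside $E_j$ has $\mu$-measure $o(1/N)$;
\item the mean deviation of $\rho$ on the tile from some constant in $[\rho_j,(1+\eta)\rho_j]$ is $o(1)$.
\end{itemize}

\emph{Step 3: useful tiles.} If $R$ contains at least $m$ points of $\cX_N$, let $Y_R$ be the first $m$ of them and put $L_R:=\log Z_m(Y_R',\cQ_\delta)$. Call a tile \emph{useful} if its cell contains at least $m$ sample points, $L_R\ge-M$, and the tile misses $\cX_N\setminus E$.

Consider a tile with the two properties from Step 2. It meets $\cX_N\setminus E$ with probability $o(1)$. The number of points in its cell is binomial, with mean at least $(1+\eta)m-o(1)$. By Chebyshev's inequality, this number is less than $m$ with probability at most $\eta+o(1)$. Given that it is at least $m$, the law of $Y_R'$ is within $o(1)$ of that of $\{U_1,\dots,U_m\}$ in total variation. Hence the tile is useful with probability at least $1-2\eta-o(1)$. By \eqref{e:trunc}, the bounded variable
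$$(L_R-m(c_n-\eta))1_{\{\text{useful}\}}$$
has mean at least $-o(1)$.

Moving one sample point affects at most two tiles. So McDiarmid's bounded differences inequality applies to the sum of these variables, and to the number of useful tiles of each type. By Borel--Cantelli, almost surely they are within $o(N)$ of their means. Thus
\begin{equation}\label{e:lln}
\sum_{\text{useful}}\big(L_R-m(c_n-\eta)\big)\ge-o(N).
\end{equation}
By \eqref{e:count}, the sets $Y_R$ in useful tiles of type $j$ contain $(1+O(\eta))\mu(E_j)N$ points in total. Their union $Y$, over all types, lies in $\cX_N\cap E$ and omits $O(\eta)N$ of its points.

\emph{Step 4: gluing.} For each useful tile choose any $h\in\cQ_\delta$, and put
$$\tilde h:=\max\{h-2\delta,\ f_R-4\delta\chi\}.$$
By \eqref{e:near}, this function is convex and $f_R-4\delta\le h-2\delta\le f_R$. Therefore $\tilde h=h-2\delta$ on $Q$, and $\tilde h=f_R$ wherever $\chi=0$.

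Define $g$ by $g_R=\tilde h$ on each useful tile, and by $g=f$ elsewhere. It agrees with $f$ near the boundaries of the tiles, so it is locally convex, hence convex. Also $|g-f|\le4\delta\max_js_j^2$, which tends to zero, and $g=f$ on $\cX_N\setminus E$. Thus $g\in\cT_N(f,\eps)$ for large $N$.

The choices of $h$ on different tiles are unrestricted, so the restrictions to $Y$ contain a product set. By \eqref{e:scale},
$$\log Z_N(Y,\cT_N(f,\eps))\ge\sum_j\ \sum_{\text{useful, type }j}\Big(L_R+\frac{2m}n\log\frac{Ns_j^n}m\Big).$$
On $E_j$ we have $2\log(Ns_j^n/m)=G+O(\eta)$. By Step 3, the right-hand side is at least $N(S_E(f)-O(\eta))$ for large $N$. Lemma~\ref{l:insert} inserts the omitted points at a cost of $O(\omega(\eta))N$. Now let $\eta\to0$ along a sequence.
\end{proof}

\section{Limit shape results}\label{sec:main}

\subsection{The proportion of convex functions in a given set}

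\begin{thm}\label{t:ldp}
Let $\mu$ be absolutely continuous. For almost every sample, the following holds for all closed $\cC\subseteq\cF$ and all open $\cG\subseteq\cF$:
$$\limsup_{N\to\infty}\frac1N\log\Pi_N(\cC)\le-\inf_{\cC}I,\qquad\liminf_{N\to\infty}\frac1N\log\Pi_N(\cG)\ge-\inf_{\cG}I.$$
\end{thm}
\begin{proof}
\emph{Step 1: normalization.} For $\cA\subseteq\cF$, let $\hat\cA:=\{f+u:f\in\cA,\ u\in[-1,1]\}$. Fix a vector that has an interpolant in $\cA$. The values at $X_1$ of the corresponding members of $\hat\cA$ form a set of measure between $2$ and $2+2\|X_1\|\max_K\|\cdot\|$. Hence
\begin{equation}\label{e:ratio}
\log\Pi_N(\cA)=\log\vol_{\cX_N}(\hat\cA)-\log\vol_{\cX_N}(\hat\cF)+O(1).
\end{equation}

For a regular set $E$, put
$$I_E(f):=\frac1n\int_E\log\frac{|K|\rho}{\det D^2f}\,d\mu,\qquad b_E:=\int_E\Big(c_n+\frac1n\log\frac{|K|}\rho\Big)d\mu .$$
Then $b_E$ is finite and $S_E=b_E-I_E$. From Lemma~\ref{l:rate}, Fact~\ref{f:ot}\,b) and $\log u\ge1-1/u$, we get
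\begin{equation}\label{e:IE}
I_E(f_0)=0,\qquad I_E(f)\ge-\frac{1-\mu(E)}n,\qquad\lim_{k\to\infty}I_{E^{(k)}}(f)=I(f).
\end{equation}
Set
$$W_N:=\vol_{\cX_N\setminus E}(\hat\cF)\;N^{-2\#(\cX_N\cap E)/n}\,e^{Nb_E}\in(0,\infty).$$
We shall not estimate $W_N$, since it cancels in \eqref{e:ratio}.

\emph{Step 2: upper estimate.} Let $f\in\cF$ and $a<I_E(f)$. Cover the compact segment $f+[-1,1]$ by finitely many neighbourhoods from Proposition~\ref{p:upper}, and use \eqref{e:sub}. This gives a neighbourhood $\cU$ of $f$ in $\cF$ such that, almost surely,
\begin{equation}\label{e:U}
\limsup_N\frac1N\log\frac{\vol_{\cX_N}(\hat\cU)}{W_N}\le-a.
\end{equation}
By \eqref{e:IE} and the compactness of $\cF$, it follows that, almost surely,
\begin{equation}\label{e:Utot}
\limsup_N\frac1N\log\frac{\vol_{\cX_N}(\hat\cF)}{W_N}\le\frac{1-\mu(E)}n.
\end{equation}

\emph{Step 3: lower estimate.} Let $\cG$ be open and $f\in\cG$. Since $\hat\cF$ is compact, there is an open neighbourhood $\cV$ of $f$ in $\cF_K$ with $t\hat\cF+(1-t)\cV\subseteq\hat\cG$ for all small $t>0$. This choice does not involve $E$. We claim that, for such $t$, almost surely
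\begin{equation}\label{e:L}
\liminf_N\frac1N\log\frac{\vol_{\cX_N}(\hat\cG)}{W_N}\ge-I_E(f)+\log(1-t)+(1-\mu(E))\log t.
\end{equation}

We may assume that $I_E(f)<\infty$. Let $f_j$ be mollifications of $f$, let $w$ be as in \eqref{e:w}, and put $g_j:=(1-u)f_j+uw$. For small $u>0$ and large $j$, the function $g_j$ lies in $\cV$. It is smooth, with Hessian at least $uD^2w$. Fact~\ref{f:alex} and Fatou's lemma give
$$\liminf_jS_E(g_j)\ge S_E(f)+\log(1-u).$$
Fix such a $g_j$, and take $\eps$ so small that $\cT_N(g_j,\eps)\subseteq\cV$ for all $N$. The members of this family all have the same values on $\cX_N\setminus E$. Lemma~\ref{l:rs}, with the roles of $t$ and $1-t$ exchanged, therefore gives
$$\vol_{\cX_N}(\hat\cG)\ge t^{\#(\cX_N\setminus E)}(1-t)^N\,\vol_{\cX_N\setminus E}(\hat\cF)\,\vol_{\cX_N\cap E}(\cT_N(g_j,\eps)).$$
Apply Proposition~\ref{p:lower}, then let $j\to\infty$ and $u\to0$. This proves \eqref{e:L}.

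\emph{Step 4: cancellation.} Subtract \eqref{e:Utot} from \eqref{e:L}, with $E=E^{(k)}$. Let $k\to\infty$ and then $t\to0$. By \eqref{e:ratio} and \eqref{e:IE}, almost surely $\liminf_N\frac1N\log\Pi_N(\cG)\ge-I(f)$.

Next let $f\in\cF$ and $a'<a<I(f)$. Choose $t$, and then $E=E^{(k)}$, so that
$$I_E(f)>a,\qquad\log(1-t)+(1-\mu(E))\log t>a'-a.$$
Subtract \eqref{e:L}, taken with $\cG=\cF$ and the function $f_0$, from \eqref{e:U}. We obtain a neighbourhood $\cU$ of $f$ with $\limsup_N\frac1N\log\Pi_N(\cU)\le-a'$ almost surely.

The open sets may be taken from a countable base and $a'$ may be taken rational. So a single null set serves for all these inequalities. The bound for closed sets follows by compactness.
\end{proof}

\begin{cor}\label{c:volume}
If $\rho$ is bounded and compactly supported, then almost surely
$$\lim_{N\to\infty}N^{2/n}|P_N|^{1/N}=e^{c_n}|K|^{1/n}\exp\Big(-\frac1n\int\rho\log\rho\,dx\Big).$$
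\end{cor}
\begin{proof}
A closed ball $E$ containing the support is regular, and $W_N=N^{-2N/n}e^{Nb_E}$. Use \eqref{e:Utot}, and \eqref{e:L} with $\cG=\cF$, $f=f_0$ and $t\to0$. By Step 1, $|P_N|$ and $\vol_{\cX_N}(\hat\cF)$ agree up to a bounded factor.
\end{proof}

\subsection{Most convex functions are close to the optimal transport potential}

To pass from functions to slopes we need one more lemma.

\begin{lem}\label{l:slopes}
For almost every sample the following holds. Suppose that $f_N\to f$ in $\cF$ along a subsequence, and that $p_1,\dots,p_N$ are any slopes for the vector interpolated by $f_N$. Then, along that subsequence, $\frac1N\sum_i\delta_{(X_i,p_i)}$ converges weakly to the image of $\mu$ under $(\Id,\nabla f)$.
\end{lem}
\begin{proof}
Almost surely, the empirical measures of the sample converge weakly to $\mu$. The function
$$g_N:=\max_i\{f_N(X_i)+\langle p_i,\cdot-X_i\rangle\}$$
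lies in $\cF_K$, agrees with $f_N$ on $\cX_N$, and has $p_i\in\partial g_N(X_i)$. By compactness and tightness, we may assume that $g_N\to g$ and that the measures in question converge to some $\pi$. Then $\pi$ has first marginal $\mu$ and is supported on the graph of $\partial g$. So it is the image of $\mu$ under $(\Id,\nabla g)$. Finally, $g=f$ on the support of $\mu$. The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree, so $\nabla g=\nabla f$ $\mu$-a.e.
\end{proof}

\begin{thm}\label{t:main}
Let $\mu$ be an absolutely continuous probability measure on $\R^n$ and $K$ a convex body. Let $T=\nabla f_0$ be the optimal transport map from $\mu$ to $\lambda_K$. For each $N$, let $y$ be uniform on $P_N$ and let $p_1,\dots,p_N$ be any measurable choice of slopes for $y$. For almost every sample, the following statements hold, with probabilities referring to $y$.
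\begin{itemize}
\item[a)] For every $\eps>0$ there is $\gamma>0$ such that, for large $N$, with probability at least $1-e^{-\gamma N}$ every interpolant $f$ of $y$ satisfies $d(f,f_0)<\eps$.
\item[b)] With probability one, $\frac1N\sum_i\|p_i-T(X_i)\|^2\to0$.
\item[c)] The measure $\nu_N:=\frac1N\sum_i\delta_{p_i}$ satisfies, for all closed $\Sigma$ and open $\Theta$ in $\mathcal P(K)$,
\begin{align*}
\limsup_{N\to\infty}\frac1N\log\PP(\nu_N\in\Sigma)&\le-\frac1n\inf_{\nu\in\Sigma}H(\nu|\lambda_K),\\
\liminf_{N\to\infty}\frac1N\log\PP(\nu_N\in\Theta)&\ge-\frac1n\inf_{\nu\in\Theta}H(\nu|\lambda_K).
\end{align*}
\end{itemize}
\end{thm}
\begin{proof}
a) By Lemma~\ref{l:rate}, $I$ has a positive infimum on the compact set $\{f\in\cF:d(f,f_0)\ge\eps\}$. Apply Theorem~\ref{t:ldp}.

b) By a) and Borel--Cantelli, the interpolants converge to $f_0$ with probability one. Extend $T$ to a Borel selection of $\partial f_0$. It is bounded, and continuous wherever $f_0$ is differentiable. We may therefore apply Lemma~\ref{l:slopes} with the test function $(x,p)\mapsto\|p-T(x)\|^2$.

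c) Let $\beta$ metrize $\mathcal P(K)$. By Lemma~\ref{l:slopes}, the compactness of $\cF$ and the continuity of $f\mapsto\nu_f$, we have $\beta(\nu_N,\nu_f)\to0$ uniformly over all $y\in P_N$ and all interpolants $f$ of $y$. So for $\eps>0$ and large $N$,
$$\PP(\nu_N\in\Sigma)\le\Pi_N(\{f:\beta(\nu_f,\Sigma)\le\eps\}).$$
Apply Theorem~\ref{t:ldp} and let $\eps\to0$, using the lower semicontinuity of $H$ on the compact space $\mathcal P(K)$. This proves the upper bound. If $\nu\in\Theta$, then for small $\eps$ and large $N$,
$$\PP(\nu_N\in\Theta)\ge\Pi_N(\{f:\beta(\nu_f,\nu)<\eps\}).$$
By Fact~\ref{f:ot}\,a), the open set on the right contains a function with $\nu_f=\nu$. Theorem~\ref{t:ldp} gives the lower bound.
\end{proof}

For instance, if $\mu=\lambda_K$, then $T$ is the projection onto $K$. Up to a constant, the typical convex function is then the Moreau envelope of the support function of $K$, which equals $q$ on $K$. If $\mu$ is uniform on any convex body, then $f_0$ is smooth and locally strongly convex in the interior of that body, by Caffarelli's theorem \cite{Caf}. The functions that are typical for category lie at the other extreme.

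\begin{cor}\label{c:category}
The set $\{f\in\cF:I(f)=\infty\}$ is generic in $(\cF,d)$. For almost every sample, each $f$ in this set and each $a>0$, there is a neighbourhood $\cU$ of $f$ with $\Pi_N(\cU)\le e^{-aN}$ for large $N$.
\end{cor}
\begin{proof}
The sets $\{I>k\}$ are open. They contain the members of $\cF$ that are maxima of finitely many affine functions, so they are dense. For the second claim, apply Theorem~\ref{t:ldp} to a closed neighbourhood inside $\{I>a+1\}$.
\end{proof}

Lebesgue measure on the values is the most obvious prior for convex regression. The next result shows that its preference for $f_0$ survives any amount of data.

\begin{cor}\label{c:bayes}
Let $\mu$ have compact support and let $f_*\in\cF_K$. Let $Y_i=f_*(X_i)+\sigma\zeta_i$, where $\sigma>0$ and the $\zeta_i$ are independent standard normal variables, independent of the sample. Give $\{f|_{\cX_N}:f\in\cF_K\}$ the posterior law, with Lebesgue density proportional to $\exp(-\sum_i(y_i-Y_i)^2/(2\sigma^2))$.

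For almost all data, any $f_N\in\cF_K$ taking the values $y$ converges in $L^2(\mu)$, in posterior probability, to the $\mu$-a.e.\ unique minimizer $f_\sigma$ of
$$\frac1{2\sigma^2}\|f-f_*\|_{L^2(\mu)}^2+I(f),\qquad f\in\cF_K.$$
We have $f_\sigma=f_*$ $\mu$-a.e.\ if and only if $f_*-f_0$ is constant.
\end{cor}
\begin{proof}
Write $\sum_i(y_i-Y_i)^2=N(\bar y-\bar Y)^2+Nv_N(y)$, where bars denote averages and $v_N$ is the empirical variance of $y-Y$. Under the posterior, $\bar y$ is normal with mean $\bar Y$ and variance $\sigma^2/N$, so it converges to $\int f_*\,d\mu$. The vector $(y_i-y_1)_i$ has density proportional to $\exp(-Nv_N/(2\sigma^2))$ on $P_N$.

By the strong law and compactness, $v_N(f|_{\cX_N})\to\Var_\mu(f-f_*)+\sigma^2$ uniformly on $\cF$. Put $\Phi(f):=\Var_\mu(f-f_*)/(2\sigma^2)+I(f)$. Cover a closed set $\cC$ by finitely many closed subsets on which the variance is nearly constant. Apply Theorem~\ref{t:ldp} to these subsets, and to a small neighbourhood of a minimizer of $\Phi$. The posterior probability of having an interpolant in $\cC$ is then at most
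$$\exp\big(-N(\inf_{\cC}\Phi-\min\Phi)+o(N)\big)$$
when the infimum is finite, and decays faster than every exponential otherwise. The minimizers of $\Phi$ agree $\mu$-a.e.\ up to constants, since $I$ is convex and the variance is strictly convex modulo constants. This proves the convergence.

If $f_\sigma=f_*$ $\mu$-a.e., then the two gradients agree $\mu$-a.e., so $f_*$ is a minimizer and $I(f_*)<\infty$. Comparison with $(1-t)f_*+tf_0$ gives $I(f_*)\le(1-t)I(f_*)+O(t^2)$. Hence $I(f_*)=0$, and Lemma~\ref{l:rate} applies. The converse is immediate.
\end{proof}

Theorem~\ref{t:main} depends on the fine structure of the sample, and not only on its limiting distribution.

\begin{ex}\label{x:grid}
Let $K$ be the unit disc. There are rectangular grids, equidistributed in $[0,1]^2$, for which $\nu_N$ does not converge to $\lambda_K$.
\end{ex}
\begin{proof}
Take the $N=kl$ points $(i/l,b_j)$, where $b_j=j/k$, $1\le i\le l$ and $1\le j\le k$. First fix $k$ and let $l\to\infty$. Describe $y$ by its difference quotients along the rows and by the first entries of rows $2,\dots,k$. In these linear coordinates, $P_N$ lies in the set $D$ on which all coordinates belong to $[-1,1]$ and the quotients increase along each row. Under the uniform law on $D$, the quotients in each row are uniform order statistics.

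For small $t>0$, condition on all quotients having modulus at most $1-2t$. This event has probability at least $(1-2t)^N$. With conditional probability bounded below as $l\to\infty$, the rows have the form $g_j+tb_j^2$, where the $g_j$ are convex, $(1-2t)$-Lipschitz, and within $t/k^2$ of each other at the grid points. Such values are taken by the function
$$\max_j\{g_j(x_1)+t(2b_jx_2-b_j^2)\}\in\cF_K.$$
As $t$ is arbitrary, $|P_N|/|D|\ge e^{-o(N)}$.

By Sanov's theorem, the empirical law of the quotients therefore tends in probability to the uniform law on $[-1,1]$, also when $y$ is uniform on $P_N$. The first coordinates of the slopes interlace the quotients, so they have the same limit. This limit is not the first marginal of $\lambda_K$. Finally, let $k\to\infty$ sufficiently slowly.
\end{proof}

\subsection{The cone of all convex functions has a limit shape}

We now drop the constraint on the subgradients. The vectors of values then form a cone, and we choose uniformly from its intersection with a Euclidean ball.

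\begin{thm}\label{t:cone}
Let $\mu$ be uniform on a bounded open convex set $\Omega$. The functional
$$J(f):=\int\log\det D^2f\,d\mu$$
has a unique maximizer $f_\Omega$ on $\cB:=\{f\in\Conv(\Omega):\int f^2\,d\mu\le1\}$. Let $y$ be uniform on
$$C_N:=\Big\{f|_{\cX_N}:f\in\Conv(\Omega),\ \sum_{i=1}^Nf(X_i)^2\le N\Big\}.$$
For almost every sample and every neighbourhood $\cV$ of $f_\Omega$, the probability that $y$ is the restriction of some $f\in\Conv(\Omega)\setminus\cV$ decays exponentially in $N$.
\end{thm}
\begin{proof}
Assume that $0\in\Omega$.

\emph{Step 1: $J<\infty$ on $\cB$.} Put $\Omega_j:=(1-2^{-j})\Omega$. Testing against a cutoff function with second derivatives $O(4^j)$ gives $\int_{\Omega_{j+1}}\tr D^2f=O(4^j)$. The layer $\Omega_{j+1}\setminus\Omega_j$ has measure comparable to $2^{-j}$. By Jensen's inequality, the integral of $\log(1+\tr D^2f)$ over it is $O((j+1)2^{-j})$. So the positive part of $\log\det D^2f$ is integrable. Also, $J$ is finite at small multiples of $q$.

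\emph{Step 2: compactness.} Almost surely, every open ball in $\Omega$ eventually contains a fixed positive proportion of the sample. If $g_N\in\Conv(\Omega)$ and $\sum_ig_N(X_i)^2\le N$, then the ball contains a point at which $|g_N|$ is bounded independently of $N$. Such points near the vertices of a simplex bound $g_N$ from above inside it. One more point near its centre then gives a local lower bound, by convexity. Hence every subsequence of $(g_N)$ has a locally uniformly convergent subsequence. The limit $f$ has $\int_Ef^2\,d\mu\le1$ for every convex body $E\subseteq\Omega$, so $f\in\cB$. The same argument shows that $\cB$ is compact.

\emph{Step 3: functions that are not maximal.} Let $f,g\in\cB$ with $J(g)>J(f)$. As $\theta\uparrow1$, we have $g(\theta\,\cdot)\to g$ in $L^2(\mu)$ and $J(g(\theta\,\cdot))\to J(g)$. These functions are Lipschitz on $\Omega$, so they extend to convex functions on $\R^n$. Add a small multiple of $q$, mollify, and multiply by a constant slightly less than $1$. By Fatou's lemma, we may thus assume that $g$ is smooth on $\R^n$, has positive definite Hessian, and satisfies $\int g^2\,d\mu<1$ and $J(g)>J(f)$.

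Let $E=\theta\overline\Omega$, which is regular, and let $t=1-\mu(E)$. For small $\eps$ and large $N$, the set $C_N$ contains the restrictions of $\cT_N(g,\eps)$. Let $V_N$ be the volume of the projection of $C_N$ onto the coordinates in $\cX_N\setminus E$. By Lemma~\ref{l:rs},
$$|C_N|\ge t^{\#(\cX_N\setminus E)}(1-t)^N\,V_N\,\vol_{\cX_N\cap E}(\cT_N(g,\eps)).$$
The vectors of $C_N$ that come from a neighbourhood $\cU$ of $f$ have volume at most $V_N\vol_{\cX_N\cap E}(\cU)$. As $\theta\uparrow1$,
$$S_E(f)-S_E(g)-t\log t-\log(1-t)\to\frac{J(f)-J(g)}n<0.$$
By Propositions~\ref{p:upper} and~\ref{p:lower}, $f$ has an open neighbourhood $\cU_f$ whose restrictions almost surely fill an exponentially small proportion of $C_N$.

\emph{Step 4: conclusion.} Let $\cV$ be an open set containing all maximizers. Finitely many sets $\cU_f$ cover $\cB\setminus\cV$. By Step 2, for large $N$ every convex function with restriction in $C_N$ lies in $\cV$ or in one of these sets. So the probability in the statement decays exponentially. If there were no maximizer, we could take $\cV$ empty, and an event of probability one would have small probability. Hence a maximizer exists.

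Suppose that there are two. Their midpoint is also a maximizer, by concavity, and its $L^2(\mu)$ norm is less than $1$. This contradicts $J(uf)=J(f)+n\log u$ for $u>1$. A countable base of neighbourhoods of $f_\Omega$ gives a single null set for all $\cV$.
\end{proof}

\section{Conclusion}\label{sec:conc}

When convex functions are measured by the volume of their values on a random sample, nearly all of those with subgradients in $K$ are close to one function, the optimal transport potential. Relative entropy gives the exact exponential cost of any other shape, and that cost is infinite for a Baire-generic function. The functional $-\int\log\det D^2f$ has been used as a barrier for convexity constraints \cite{CR}, and it is the nonlinear part of the toric Mabuchi energy \cite{Don}. Propositions~\ref{p:upper} and~\ref{p:lower} derive it from Lebesgue measure.

Several questions remain. We have not computed $c_n$ for $n\ge2$, and the proofs give no rate at which the distance to $f_0$ tends to zero. For $n=1$ the slopes fluctuate like a Brownian bridge, and it would be interesting to find the fluctuations in higher dimensions. In view of Example~\ref{x:grid}, we also ask what the limit shape is on the square grid, where affine invariance is lost.

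\end{document}
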